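# The exact minimax error for estimating the tail index under approximate Pareto moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Han estimate the tail index $\alpha$ by matching a truncated sample moment with its Pareto value. We determine the best possible accuracy when the moments are only approximately those of a Pareto law. Let the observations be i.i.d. on $[1,\infty)$, let $\alpha$ range over a compact interval, and suppose that $|t\,\mathrm EX^{\alpha(1-t)}-1|\le At^\gamma$ for $0<t\le1$. We prove that the minimax relative error, in probability, is
$$(1+o(1))\,A\Big(\frac{2\gamma\ln\ln n}{\pi\ln n}\Big)^{1+\gamma}.$$
One estimator attains this for all $A,\gamma>0$ without knowing them. We also find the exact constant when the scale is unknown; for $\gamma=1$ it is larger by the factor $3+2\sqrt2$. In contrast, the truncated estimator of a fixed order $p>\alpha$, with a truncation level growing at most polynomially, has worst-case error at least of order $1/\ln\ln n$ on these classes.

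**KEYWORDS**: Heavy-tailed distributions, tail index, truncated sample moment, minimax lower bound, exact constant.

## 1. Introduction

The tail index $\alpha$ is the order at which the moments of a heavy-tailed distribution become infinite. It decides, for example, whether an insurance loss has a finite mean or variance. Most estimators of $\alpha$, following Hill [1], use upper order statistics. Meerschaert and Scheffler [2] used the growth of a sample moment instead. Tang and Han [3] proposed to solve
$$\frac1n\sum_{i=1}^nX_i^pI(X_i\le b_n)=\frac{\hat\alpha}{p-\hat\alpha}\big(b_n^{p-\hat\alpha}-1\big),\qquad 0<\hat\alpha<p,\tag{1}$$
with $p=1$ or $2$ and $b_n\to\infty$. For the Pareto law $F(x)=1-x^{-\alpha}$ they obtain asymptotic normality, and error bounds that fail with probability at most $2/n^2$.

In that parametric model the limit of improvement is classical: maximum likelihood is efficient, with rate $n^{-1/2}$. We ask how far one can go if the *moments* are only known to be close to the Pareto moments.

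The standard optimality theory assumes closeness of the tail itself. Hall and Welsh [4] found the best rate under a power remainder in the density. Drees [5, 6] treated more general remainders and obtained sharp minimax risks, and Novak [7] gave further lower bounds. Carpentier and Kim [8] and Boucheron and Thomas [9] showed that adapting to the remainder costs a power of $\ln\ln n$. See Zhou [10] for recent work on confidence sets. The closest formulation to ours is that of Hall, Teugels and Vanmarcke [11]. They estimated the abscissa of convergence of a Laplace transform and found the optimal rate $1/\ln n$ in their nonparametric model; see also Zeevi and Glynn [12].

These results do not settle the moment problem, for two reasons. **(1)** A distribution with nearly Pareto moments need not have a regularly varying tail. **(2)** Converting moment information into tail information loses most of its accuracy. By Freud's Tauberian theorem, a relative error $O(t^\gamma)$ in $\mathrm EX^{\alpha(1-t)}$ gives a relative error $O(1/\ln\ln b)$ in $\mathrm EX^\alpha I(X\le b)$, and this order is sharp however large $\gamma$ is [13, Chapter VII].

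We show that the estimators (1) suffer this Tauberian loss, but that the best estimator avoids it. The optimal rate is $(\ln\ln n/\ln n)^{1+\gamma}$. We find its exact constant, and show that adaptation to $A$ and $\gamma$ costs nothing asymptotically. To our knowledge neither the rate nor the constant was known.

The reduction to pairs of distributions follows Donoho and Liu [14]. The upper bound rests on a Laplace-transform analogue of the restricted range inequalities of Mhaskar and Saff [15]. We derive it from the two-constants theorem, a standard tool for stable analytic continuation [16]. The lower bound comes from an explicit signed measure that shows the range in this inequality to be sharp.

Section 2 states the lower bound and presents two estimators. Section 3 gives examples and a comparison with known estimators. Section 4 concludes. The four theorems are proved in the Appendix.

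## 2. A lower bound and two estimators

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ on $[1,\infty)$, and write $\bar F=1-F$. The Pareto law satisfies $t\,\mathrm EX^{\alpha(1-t)}=1$ for $0<t\le1$. We relax this identity by allowing a remainder and $k$ unknown coefficients.

Throughout, $k\ge0$ is an integer, $\gamma>\max(0,k-1)$, $A>0$ and $D>1$. Let $\mathcal F_k(\gamma,A,D)$ consist of all $F$ such that
$$\big|t\,\mathrm EX^{\alpha(1-t)}-C(t)\big|\le A\,C(0)\,t^\gamma,\qquad 0<t\le1,\tag{2}$$
for some $\alpha\in[1/D,D]$ and some polynomial $C$ of the following form.

- If $k=0$, then $C\equiv1$. The scale is known, as in [3].
- If $k\ge1$, then $C$ has degree less than $k$, its coefficients lie in $[-D,D]$, and $C(0)\ge1/D$.

Thus $k=1$ means an unknown scale constant. The index $\alpha=\alpha(F)=\sup\{s:\mathrm EX^s<\infty\}$ is determined by $F$.

Define
$$\kappa_{k,\gamma}=\max\big\{\phi(0):\ \phi\text{ a real polynomial},\ \deg\phi\le k,\ |\phi(x)|\le x^{1+\gamma}\text{ for }x\ge1\big\}.$$
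The maximum exists by compactness and is nondecreasing in $\gamma$. Put
$$r_n=r_n(\gamma,A)=\kappa_{k,\gamma}\,A\Big(\frac{2\gamma\ln\ln n}{\pi\ln n}\Big)^{1+\gamma}.\tag{3}$$

The first theorem shows that no estimator improves on $r_n$, even among distributions that the sample cannot distinguish from one Pareto law.

**Theorem 1.** *Let $\alpha_0\in(1/D,D)$ and $0<\varepsilon<1$. For large $n$ there are $F_n^+,F_n^-\in\mathcal F_k(\gamma,A,D)$, at total variation distance $o(1/n)$ from the Pareto law of index $\alpha_0$, such that every sequence of estimators $\check\alpha_n$ satisfies*
$$\liminf_{n\to\infty}\ \max_{F\in\{F_n^+,F_n^-\}}\mathbf P_F\Big(\Big|\frac{\check\alpha_n}{\alpha(F)}-1\Big|\ge(1-\varepsilon)r_n\Big)\ge\frac12.$$

To attain this bound, let $\hat F_n$ be the empirical distribution, let $\rho_n=3\sqrt{\ln n/n}$, and define
$$d(F,G)^2=\int_0^\infty\Big(\sqrt{\bar F(e^u)}-\sqrt{\bar G(e^u)}\Big)^2\frac{du}{(1+u)^2}.$$
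For an integer $m\ge2$, call $(\gamma,A)$ *$m$-admissible* if $\max(0,k-1)+1/m\le\gamma\le m$ and $1/m\le A\le m$. Set
$$\hat\alpha_{n,m}=\sup\ \alpha(G)\exp\{-(1+1/m)\,r_n(\gamma,A)\}.\tag{4}$$
The supremum is over all $m$-admissible $(\gamma,A)$ and all $G\in\mathcal F_k(\gamma,A,m)$ with $d(G,\hat F_n)<\rho_n$. An empty supremum is $0$.

**Theorem 2.** *There is a sequence $m_n\to\infty$, depending only on $k$, such that $\hat\alpha_n=\hat\alpha_{n,m_n}$ has the following property. For all $\gamma>\max(0,k-1)$, $A>0$, $D>1$ and $\varepsilon>0$, and all sufficiently large $n$,*
$$\sup_{F\in\mathcal F_k(\gamma,A,D)}\mathbf P_F\Big(\Big|\frac{\hat\alpha_n}{\alpha(F)}-1\Big|>(1+\varepsilon)r_n\Big)\le\frac2{n^2}.$$

Hence $r_n$ is asymptotically the minimax relative error at every failure probability between $2/n^2$ and a fixed number below $1/2$. By the Borel–Cantelli lemma, also $\limsup r_n^{-1}|\hat\alpha_n/\alpha-1|\le1$ almost surely.

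**Remark 1.** Clearly $\kappa_{0,\gamma}=1$. For $k=0$ and $\gamma=1$, condition (2) says that $|\mathrm EX^s-\alpha/(\alpha-s)|\le A$ for $0\le s<\alpha$, and
$$r_n=\frac{4A}{\pi^2}\Big(\frac{\ln\ln n}{\ln n}\Big)^2.$$
An unknown scale multiplies this by $\kappa_{1,1}=3+2\sqrt2$. To see this, put $a=1+\sqrt2$. For linear $\phi$, the constraints $\phi(1)\le1$ and $\phi(a)\ge-a^2$ force $\phi(0)\le a^2$. The feasible polynomial $\phi(x)=(x-a)^2-x^2$ gives equality.

The estimator (4) involves an infinite-dimensional optimization. When the scale and $\gamma$ are known, a simple modification of (1) attains the optimal rate: fix the value of the truncated moment and solve for its order. Put $L=\ln n-\sqrt{\ln n}$ and $t_n=(\gamma\ln L+\sqrt{\ln L})/L$, and define
$$S_n(s)=\frac1n\sum_{i=1}^n\min(X_i^s,e^L),\qquad \tilde\alpha_n=\frac{\inf\{s>0:S_n(s)\ge1/t_n\}}{1-t_n}.\tag{5}$$
Since $S_n$ is nondecreasing, $\tilde\alpha_n$ can be computed by bisection.

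**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $n$,*
$$\sup_{F\in\mathcal F_0(\gamma,A,D)}\mathbf P_F\Big(\Big|\frac{\tilde\alpha_n}{\alpha(F)}-1\Big|>(1+\varepsilon)\Big(\frac\pi2\Big)^{1+\gamma}r_n\Big)\le\frac2{n^2}.$$

## 3. Examples and comparison

### *3.1. Distributions satisfying the moment condition*

In each example, (2) holds for suitable $A$ and $D$.

(a) Suppose that $\bar F(x)=cx^{-\alpha}(1+O(x^{-\beta}))$ with $\beta>0$. Then $t\,\mathrm EX^{\alpha(1-t)}$ extends analytically to a neighbourhood of $[0,1]$. So (2) holds for every $\gamma$, with $k=\lceil\gamma\rceil$.

(b) The same is true of the St. Petersburg law $\mathbf P(X=2^j)=2^{-j}$, $j\ge1$, since $\mathrm EX^{1-t}=1/(2^t-1)$. Its tail is not regularly varying.

(c) If $\bar F(x)=cx^{-\alpha}(1+O((\ln x)^{-\gamma}))$ with $0<\gamma<1$, integration gives (2) with $k=1$.

(d) Let $X=Y_1\cdots Y_N$, where the $Y_i\ge1$ are i.i.d. and $N$ is independent of them with $\mathbf P(N=j)=(1-q)q^j$, $j\ge0$. Suppose that $q\,\mathrm EY_1^\alpha=1$ and $\mathrm EY_1^\alpha\ln^2Y_1<\infty$. Then $\mathrm EX^s=(1-q)/(1-q\,\mathrm EY_1^s)$ for $s<\alpha$, and Taylor's formula gives (2) with $k=\gamma=1$. No non-lattice condition is needed.

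### *3.2. The error of two known estimators*

**Theorem 4.** *Let $\alpha\in[1/D,D]$.*

*(i) Let $p>\alpha$, $b_n\to\infty$ and $\ln b_n=O(\ln n)$, with $b_n$ nonrandom. There are $c>0$ and $F_n\in\mathcal F_0(\gamma,A,D)$ of index $\alpha$ such that, with $F_n$-probability tending to one, (1) has no solution within $c/\ln\ln n$ of $\alpha$.*

*(ii) Let $h_n\to\infty$ be nonrandom integers with $h_n/n\to0$. There are $F_n\in\mathcal F_0(\gamma,A,D)$ of index $\alpha$ under which Hill's estimator $h_n^{-1}\sum_{i=1}^{h_n}\ln(X_{(n-i+1)}/X_{(n-h_n)})$ of $1/\alpha$ tends to $0$ in probability.*

Table 1 collects the results for a bounded moment error.

**Table 1.** Asymptotic worst-case relative error for $k=0$, $\gamma=1$.

| Estimator | Error |
|---|---|
| Hill, as in Theorem 4(ii) | does not tend to $0$ |
| Truncated estimator (1), as in Theorem 4(i) | at least $c/\ln\ln n$ |
| $\tilde\alpha_n$ | at most $A(\ln\ln n/\ln n)^2$ |
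| $\hat\alpha_n$, which is optimal | $4\pi^{-2}A(\ln\ln n/\ln n)^2$ |

## 4. Conclusion

Under the moment condition (2), the worst-case error of the fixed-order truncated estimators can be reduced from at least $c/\ln\ln n$ to $r_n$, and no further. The optimum is attained without knowledge of $A$ or $\gamma$. For known scale and $\gamma$, a truncated moment whose order is chosen from the data comes within the factor $(\pi/2)^{1+\gamma}$ of it. These are asymptotic worst-case statements, and they do not conflict with the faster rates in [3] for the exact Pareto law.

## Appendix: Proofs of the theorems

The letters $K$ and $c$ denote positive constants that depend only on the fixed parameters. We write $\mathcal Lf(t)=\int_0^\infty e^{-tu}f(u)\,du$, and similarly for measures. The norm of a measure is its total variation.

Condition (2), and Markov's inequality with $t=1/(1+u)$, give
$$\mathrm EX^{\alpha(1-t)}\le K/t\quad(0<t\le1),\qquad \mathbf P(\alpha\ln X\ge u)\le K(1+u)e^{-u}\quad(u\ge0).\tag{6}$$

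Let $J=\lceil\gamma\rceil+1$. To normalize probability measures we use the step function $g=\sum_{i=0}^J(-1)^i\binom JiI_{[i,i+1)}$. It satisfies
$$0<\mathcal Lg(t)=(1-e^{-t})^{J+1}/t\le t^J.\tag{7}$$

**Lemma 1.** *Fix $0<\eta<1/2$. For large $T$ there is a real signed measure $\sigma$ on $[1,\infty)$ such that, with $W=\mathcal L\sigma$,*

*(a) $\|\sigma\|\le e^{(1+2\eta)\pi T/2}$;*

*(b) $\sup_{\tau\ge0}|1-W(\tau)|\le1+o(1)$ as $T\to\infty$;*

*(c) $|1-W(\tau)|\le Ke^{-cT}$ for $0\le\tau\le(1-\eta)T$.*

**Proof.** For $\tau\ge0$ define
$$w(x)=\frac{\sin Tx}{\pi x}e^{-\eta Tx^2},\qquad W(\tau)=\int_{\mathbb R}e^{-i\tau\sinh x}w(x)\,dx.$$
Since $w$ is even, $W$ is real.

(a) We use the contour shift familiar from the integral representations of the Macdonald function. On the strip $-\pi/2\le\operatorname{Im}x\le0$ we have $|e^{-i\tau\sinh x}|\le1$, and the entire function $w$ has Gaussian decay. Therefore
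$$W(\tau)=\int_{\mathbb R}e^{-\tau\cosh x}\,w(x-i\pi/2)\,dx.$$
Let $\sigma$ be the image of $\operatorname{Re}w(x-i\pi/2)\,dx$ under $\cosh$. Then (a) follows from
$$|w(x-i\pi/2)|\le\exp\{\pi T/2+\eta\pi^2T/4-\eta Tx^2\}.$$

(b) Put $W_0(\tau)=\int e^{-i\tau x}w(x)\,dx$. This equals $\mathbf P(|\tau+Z|\le T)$ with $Z\sim N(0,2\eta T)$, so it lies in $[0,1]$. For $\tau\le4T$,
$$|W(\tau)-W_0(\tau)|\le4T\int|\sinh x-x|\,|w(x)|\,dx\le KT\int x^2e^{|x|-\eta Tx^2}dx=O(T^{-1/2}).$$
For $\tau\ge4T$, we have $|W(\tau)|\le e^{-\tau}\|\sigma\|\le e^{(\pi-4)T}$.

(c) Choose $0<a\le1/4$ with $(1-\eta)\cosh a\le1-\eta/2$. Let $\Gamma_+$ and $\Gamma_-$ be the real line with $[-a,a]$ replaced by the upper and the lower semicircle, respectively. Put $f_\pm(x)=\exp(-i\tau\sinh x\pm iTx-\eta Tx^2)$. By the residue theorem,
$$W(\tau)=\frac1{2\pi i}\int_{\Gamma_-}\frac{f_+-f_-}x\,dx=1+\frac1{2\pi i}\int_{\Gamma_+}\frac{f_+}x\,dx-\frac1{2\pi i}\int_{\Gamma_-}\frac{f_-}x\,dx.$$
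At a point $\xi\pm iy$, $y\ge0$, of the corresponding semicircle,
$$\ln|f_\pm|\le\tau y\cosh a-Ty-\eta T(\xi^2-y^2)\le-\eta T(y/2+\xi^2-y^2)\le-\eta Ta^2,$$
because $y/2\ge2y^2$. On the rest of the contours $|f_\pm(x)|=e^{-\eta Tx^2}$ with $|x|\ge a$. This proves (c). ∎

**Proof of Theorem 1.** Fix $0<\eta<1/2$, write $\kappa=\kappa_{k,\gamma}$, and put
$$L=\ln(n\ln n),\quad T=\frac{2\gamma\ln L}{\pi(1+3\eta)},\quad\theta=\frac{(1-\eta)T}L,\quad B=\frac A{1+3\eta},\quad\delta=\pm\kappa B\theta^{1+\gamma}.$$
Note that $|\delta|L=O(T^{1+\gamma}L^{-\gamma})\to0$. For each sign we construct a law of index $1$ that is very close to the Pareto law of index $1+\delta$.

*Step 1: the polynomial part.* Let $\phi$ attain $\kappa$, and set $\Pi_0(x)=(\kappa-\phi(x))/x^2$. There is a bounded function $\chi_0$, independent of $n$, such that
$$|\mathcal L\chi_0(x)-\Pi_0(x)|\le\eta x^{\gamma-1},\qquad x>0.\tag{8}$$
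For $k=0$ take $\chi_0=0$. For $k\ge1$ consider $\Pi_0H$, where $H(x)=\{1-(x/(x+R))^J\}^k$ and $R>0$. This rational function vanishes at infinity. It has at most a simple pole at $0$, and no other pole except $-R$. So it is the Laplace transform of a bounded function $\chi_0$. Also
$$|\Pi_0(x)|\le K(x^{-1}+x^{k-2}),\qquad0\le1-H(x)\le\min\{1,k(x/R)^J\}.$$
Since $\gamma>k-1$, (8) holds for all $x$ beyond some $x_0$ that does not depend on $R$. It holds on $(0,x_0]$ once $R$ is large.

Define
$$\chi(u)=\frac{\delta}{\kappa\theta}\chi_0(\theta u),\qquad\Pi(t)=\frac\delta{t^2}\Big(1-\frac{\phi(t/\theta)}\kappa\Big),\qquad C(t)=1-t\,\Pi(t).$$
By (8), $|\mathcal L\chi(t)-\Pi(t)|\le\eta Bt^{\gamma-1}$. If $k=0$, then $C\equiv1$. Otherwise $C$ is a polynomial of degree less than $k$, and the coefficient of $t^j$ in $C-1$ is $O(\theta^{\gamma-j})=o(1)$. Thus $C$ is allowed in (2) for large $n$.

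*Step 2: the distribution.* Let $\psi_0(u)=\{(1+\delta)e^{-\delta u}-1\}I(0\le u<L)$. With $W$ from Lemma 1, let $\nu$ be the signed measure with Laplace transform
$$V(t)=(1-W(Lt))(1-e^{-Lt})^J.$$
It is the unit mass at $0$ plus a measure on $[L,\infty)$. Hence $\psi_1=(\psi_0+\chi)*\nu-\chi$ equals $\psi_0$ on $[0,L)$. By Lemma 1(a),
$$\|\psi_1\|_\infty\le K|\delta|L\,\|\nu\|\le KT^{1+\gamma}L^{-\gamma}L^{\gamma(1+2\eta)/(1+3\eta)}\to0.$$
Consequently
$$\mathcal L\psi_1(1)=e^{-L}-e^{-(1+\delta)L}+\int_L^\infty e^{-u}\psi_1(u)\,du=o(e^{-L}).$$
Choose $\zeta=o(e^{-L})$ so that $\psi=\psi_1+\zeta g$ has $\mathcal L\psi(1)=0$. For large $n$, the function $e^{-u}(1+\psi(u))$ is then a probability density on $[0,\infty)$. Let $\ln X$ have this density.

On $[0,L)$ it differs from $(1+\delta)e^{-(1+\delta)u}$ only by $\zeta g(u)e^{-u}$, and both densities give mass $O(e^{-L})$ to $[L,\infty)$. So the law of $X$ is at total variation distance $O(e^{-L})=o(1/n)$ from the Pareto law of index $1+\delta$.

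*Step 3: the moment condition.* Since $\mathrm EX^{1-t}=1/t+\mathcal L\psi(t)$,
$$\mathrm EX^{1-t}-\frac{C(t)}t=(\mathcal L\psi_0+\Pi)V+(\Pi-\mathcal L\chi)(1-V)+\zeta\,\mathcal Lg.\tag{9}$$
By Lemma 1(b) and (7), the last two terms together have modulus at most $(2\eta B+o(1))t^{\gamma-1}$, uniformly on $(0,1]$.

For the first term put $x=t/\theta$, and note that $|\delta|x^{1+\gamma}/(\kappa t^2)=Bt^{\gamma-1}$. Uniformly on $[0,L)$ we have $\psi_0(u)=\delta-\delta u(1+o(1))$.

If $\theta\le t\le1$, then $Lt\ge(1-\eta)T\to\infty$, so
$$\mathcal L\psi_0(t)+\Pi(t)=-\frac\delta{t^2}\Big(\frac{\phi(x)}\kappa+o(1)+O(\theta x)\Big).$$
Here $x\ge1$ and $|\phi(x)|\le x^{1+\gamma}$. By Lemma 1(b), the first term of (9) has modulus at most $(B+o(1))t^{\gamma-1}$.

If $t\le\theta$, then $|\mathcal L\psi_0+\Pi|\le K|\delta|/t^2$. By Lemma 1(c),
$$|V(t)|\le Ke^{-cT}\min(1,Lt)^J\le Ke^{-cT}T^{1+\gamma}x^{1+\gamma}.$$
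So the first term is $o(1)\,t^{\gamma-1}$, uniformly in this range.

Since $(1+2\eta)B<A$ and $C(0)\to1$, condition (2) holds with $\alpha=1$ for large $n$.

*Step 4: testing.* For the two signs of $\delta$, let $F_n^\pm$ be the law of $X^{(1+\delta)/\alpha_0}$. It satisfies (2) with index $\alpha_\pm=\alpha_0/(1\pm|\delta|)$, and is at distance $o(1/n)$ from the Pareto law of index $\alpha_0$. The two laws of the whole sample are therefore at total variation distance $o(1)$.

The event $|\check\alpha_n/\alpha_+-1|<|\delta|$ implies $\check\alpha_n<\alpha_0$, while $|\check\alpha_n/\alpha_--1|<|\delta|$ implies $\check\alpha_n>\alpha_0$. Their probabilities, under $F_n^+$ and $F_n^-$ respectively, thus sum to at most $1+o(1)$. Finally,
$$|\delta|/r_n\to(1-\eta)^{1+\gamma}(1+3\eta)^{-2-\gamma},$$
which exceeds $1-\varepsilon$ for small $\eta$. ∎

Theorem 2 needs two more lemmas.

**Lemma 2.** *Let $\lambda,T>0$. Let $Q$ be continuous on $\operatorname{Re}\tau\ge0$ and holomorphic inside. Suppose that $|Q(\tau)|\le e^{\lambda-\operatorname{Re}\tau}$ there, and that $|Q|\le1$ on $[0,T]$. Then*
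$$\big|Q\big(\sqrt{z^2+T^2}\big)\big|\le\exp\Big\{-z\Big(1-\frac{2\lambda}{\pi T}\Big)\Big\},\qquad z>0.$$

**Proof.** The principal root $\tau(z)=\sqrt{z^2+T^2}$ is holomorphic for $\operatorname{Re}z>0$. It extends continuously to the imaginary axis and maps $[-iT,iT]$ into $[0,T]$. The identity $2(\operatorname{Re}\sqrt v)^2=|v|+\operatorname{Re}v$ shows that $\operatorname{Re}\tau(z)\ge\operatorname{Re}z$.

Hence $f(z)=e^zQ(\tau(z))$ satisfies $|f|\le e^\lambda$ on the half-plane and $|f|\le1$ on $[-iT,iT]$. The logarithm of the modulus of a bounded holomorphic function is at most the Poisson integral of its boundary values. So for $z>0$,
$$\ln|f(z)|\le\frac\lambda\pi\int_{|y|>T}\frac{z\,dy}{z^2+y^2}\le\frac{2\lambda z}{\pi T}.\qquad∎$$

**Lemma 3.** *There is $n_0(k,m)$ such that the following holds for $n\ge n_0(k,m)$. For $i=1,2$, let $(\gamma_i,A_i)$ be $m$-admissible and let $F_i\in\mathcal F_k(\gamma_i,A_i,m)$. If $d(F_1,F_2)\le2\rho_n$, then*
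$$|\ln\alpha(F_1)-\ln\alpha(F_2)|\le(1+1/m)\{r_n(\gamma_1,A_1)+r_n(\gamma_2,A_2)\}.$$

**Proof.** All estimates below are uniform over such pairs. We may assume that $\alpha(F_1)=\alpha$ and $\alpha(F_2)=\alpha(1+\delta)$ with $0<\delta\le m^2$. Let $C_1,C_2$ be the polynomials in (2), and put $M_i(s)=\mathrm E_{F_i}X^s$. Fix $\eta>0$ and set
$$\beta=\min(\gamma_1,\gamma_2),\quad L=\ln n-\sqrt{\ln n},\quad T=(1+\eta)\frac{2\beta\ln L}\pi,\quad\theta=\frac{(1+\eta)T}L.$$
For $0<t\le1$ write $s=\alpha(1-t)=\alpha(F_2)(1-t')$. Then $t'=(t+\delta)/(1+\delta)$, so $t\le t'\le\min(1,t+\delta)$.

*Step 1: truncation.* We have
$$M_1(s)-M_2(s)=s\int_0^\infty e^{su}(\bar F_1-\bar F_2)(e^u)\,du.$$
Factor $\bar F_1-\bar F_2$ as a difference of squares. By the Cauchy–Schwarz inequality and (6), the part with $u\le L/\alpha$ is at most
$$K\rho_n\Big(\int_0^{L/\alpha}(1+u)^3e^{\alpha u}du\Big)^{1/2}\le K\rho_nL^{3/2}e^{L/2}=o(L^{-m}).$$
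Therefore
$$M_1(s)-M_2(s)=(1-t)Q(Lt)+o(L^{-m}),\tag{10}$$
where
$$Q(\tau)=\alpha\int_{L/\alpha}^\infty e^{\alpha(1-\tau/L)u}(\bar F_1-\bar F_2)(e^u)\,du$$
is holomorphic for $\operatorname{Re}\tau>0$. With $s_0=\alpha(1-1/L)$, (6) gives
$$|Q(\tau)|\le e^{1-\operatorname{Re}\tau}\,\frac{M_1(s_0)+M_2(s_0)}{1-1/L}\le KLe^{-\operatorname{Re}\tau},\qquad\operatorname{Re}\tau\ge1.\tag{11}$$
At $t=\ln L/L$, (10) and (11) give $M_1(s)\le M_2(s)+K$. At this point $M_1(s)\ge c/t$, while $M_2(s)\le K/t'\le K/\delta$. Hence $\delta=O(\theta)$.

*Step 2: the principal parts.* Put
$$\Pi(t)=\frac{C_1(t)}t-\frac{C_2(t')}{t'}=\frac{q(t)}{t(t+\delta)}.$$
If $k\ge1$, then $q$ is a polynomial of degree at most $k$. If $k=0$, then $q(t)=\delta(1-t)$. In both cases $q(0)=C_1(0)\delta$. By (2),
$$|M_1(s)-M_2(s)-\Pi(t)|\le E(t):=A_1C_1(0)t^{\gamma_1-1}+A_2C_2(0)t'^{\,\gamma_2-1}.\tag{12}$$

Choose $R=R(k,m)\ge2$ so that, for polynomials of degree at most $k$, the bound $|\phi(x)|\le x^{1+\beta}$ on $[1,R]$ implies the same bound on $[1,\infty)$. This is possible because the bound on $[1,2]$ gives $|\phi(x)|\le Kx^k$ for $x\ge1$, and $1+\beta-k\ge1/m$.

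Let $N=\max_{[\theta,R\theta]}|\Pi|$. Then $|q|\le KN\theta^2$ on $[\theta,R\theta]$. By equivalence of norms on polynomials of bounded degree, a bound of the same form holds on $[0,\theta]$. For $1/L\le t\le\theta$ we thus have $|\Pi(t)|\le KNT^2$. In this range $Lt$ and $Lt'$ lie in $[1,KT]$, so $E(t)\le KT^mL^{1-\beta}$. By (10) and (12), for large $n$,
$$|Q(\tau)|\le Z:=T^{m+1}(N+L^{1-\beta}),\qquad1\le\tau\le T+1.$$

*Step 3: the part beyond the truncation level is negligible.* By (11), Lemma 2 applies to $Q(1+\cdot)/Z$ with $\lambda=\beta\ln L$. Here $2\lambda/(\pi T)=1/(1+\eta)$. If $t\ge\theta$ and $Lt=1+\sqrt{z^2+T^2}$, then $z\ge\eta T/2$ for large $n$. Hence
$$|Q(Lt)|\le Ze^{-cT}=o(N+\theta^{\beta-1}).$$
By (10) and (12),
$$|\Pi(t)|\le E(t)+o(N+\theta^{\beta-1}),\qquad\theta\le t\le R\theta.\tag{13}$$
On this interval $E=O(\theta^{\beta-1})$, so $N=O(\theta^{\beta-1})$. Therefore $\delta\le K|q(0)|\le KN\theta^2=o(\theta)$, and $t'/t\to1$ on the interval. Moreover $\theta\Pi(\theta)=O(\theta^\beta)$ and $\theta\Pi(\theta)=C_1(0)-C_2(0)+o(1)$, so $C_2(0)/C_1(0)\to1$.

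*Step 4: the constant.* Since $\theta\to0$, we have $\sup_{y\ge0}\theta^y(R^y-1)\to0$. So $(\theta x)^{1+\gamma_i}\le\theta^{1+\gamma_i}x^{1+\beta}+o(\theta^{1+\beta})$ for $1\le x\le R$. Multiplying (13) by $t(t+\delta)$ gives
$$|q(\theta x)|\le(1+o(1))\,C_1(0)\big(A_1\theta^{1+\gamma_1}+A_2\theta^{1+\gamma_2}\big)x^{1+\beta},\qquad1\le x\le R.$$
For $k\ge1$ use the choice of $R$ and the definition of $\kappa_{k,\beta}$. For $k=0$ take $x=1$. In both cases
$$\delta\le(1+o(1))\,\kappa_{k,\beta}\sum_{i=1}^2A_i\theta^{1+\gamma_i}\le(1+o(1))(1+\eta)^{2+2m}\sum_{i=1}^2r_n(\gamma_i,A_i),$$
where the last step uses $\beta\le\gamma_i$. Since $\ln(1+\delta)\le\delta$, a small enough $\eta$ gives the lemma. ∎

**Proof of Theorem 2.** The map from the sample to $\hat F_n$ is continuous for $d$. So (4) is lower semicontinuous in the sample, and hence measurable. Choose $m_n\to\infty$ so slowly that $n\ge n_0(k,m_n)$ for large $n$.

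Let $\hat p$ be a binomial proportion with mean $p$, and put $Y=n(\sqrt{\hat p}-\sqrt p)^2$. The Kullback–Leibler divergence between Bernoulli laws with means $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. Chernoff's bound therefore gives Okamoto's inequality $\mathbf P(Y\ge y)\le2e^{-y}$, and so $\mathrm Ee^{Y/2}\le3$. Jensen's inequality for the probability measure $(1+u)^{-2}du$ yields $\mathrm E\exp\{nd(\hat F_n,F)^2/2\}\le3$. Thus, for every $F$ and $n\ge2$,
$$\mathbf P_F\big(d(\hat F_n,F)\ge\rho_n\big)\le3n^{-9/2}\le2/n^2.$$

Let $F\in\mathcal F_k(\gamma,A,D)$, and let $n$ be so large that $(\gamma,A)$ is $m_n$-admissible and $m_n\ge D$. Suppose that $d(\hat F_n,F)<\rho_n$. Then $F$ is a candidate in (4), so
$$\ln\hat\alpha_n\ge\ln\alpha(F)-(1+1/m_n)r_n(\gamma,A).$$
Every candidate $G$ satisfies $d(F,G)<2\rho_n$, so Lemma 3 gives
$$\ln\hat\alpha_n\le\ln\alpha(F)+(1+1/m_n)r_n(\gamma,A).$$
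Since $r_n\to0$ and $m_n\to\infty$, the theorem follows. ∎

**Proof of Theorem 3.** Let $\delta=(1+\varepsilon/2)At_n^{1+\gamma}$, and write $s_\pm=\alpha(1-t_n)(1\pm\delta)=\alpha(1-t_\pm)$. Then $t_\pm=t_n\mp\delta(1-t_n)$, so
$$1/t_\pm=1/t_n\pm(1+\varepsilon/2+o(1))At_n^{\gamma-1}.$$
By (2),
$$\pm\big(\mathrm EX^{s_\pm}-1/t_n\big)\ge(\varepsilon/2+o(1))At_n^{\gamma-1}.\tag{14}$$
Put $Y=X^{s_\pm}$ and $v=(1-1/L)/(1-t_\pm)$. Then $v-1\ge t_\pm-1/L>0$, and $\mathrm EY^v\le KL$ by (6). As $L\delta\to0$,
$$0\le\mathrm EY-\mathrm ES_n(s_\pm)\le e^{-(v-1)L}\,\mathrm EY^v\le KL^{1-\gamma}e^{-\sqrt{\ln L}}=o(t_n^{\gamma-1}).$$
The summands of $S_n(s_\pm)$ are bounded by $e^L$ and have variance at most $KLe^L$. By Bernstein's inequality, for large $n$,
$$\mathbf P\big(|S_n(s_\pm)-\mathrm ES_n(s_\pm)|>L^{-\gamma}\big)\le2\exp\{-c\,e^{\sqrt{\ln n}}L^{-2\gamma-1}\}\le n^{-2}.$$
Since $L^{-\gamma}=o(t_n^{\gamma-1})$, (14) shows that $S_n(s_-)<1/t_n<S_n(s_+)$ with probability at least $1-2/n^2$. On this event monotonicity gives $|\tilde\alpha_n/\alpha-1|\le\delta$. Finally, $At_n^{1+\gamma}\sim(\pi/2)^{1+\gamma}r_n$. ∎

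**Proof of Theorem 4.** We construct a member of the class with a long gap around a given large level $\ell$ of $U=\alpha\ln X$. This is the phenomenon behind the sharpness of Freud's remainder.

Let $j=\lceil(J+2)\ln\ell\rceil$, and take the $j$-point Gauss–Legendre rule on $[1,2]$. It integrates polynomials of degree below $2j$ exactly. Its weights are at least $j^{-2}$, because their reciprocals are values of $\sum_{i<j}(2i+1)P_i^2$, and the Legendre polynomials $P_i$ are bounded by $1$.

As a probability measure, the rule has variance $1/12$. So its nodes span more than $1/2$, and two consecutive nodes are at least $1/(2j)$ apart. Multiply the nodes and weights by the number $a\in[\ell/2,\ell]$ that moves these two nodes to $\ell-\Delta$ and $\ell+\Delta$. Then $c_0\ell/\ln\ell\le\Delta\le\ell$ for some $c_0>0$.

Let $\Lambda_0$ be Lebesgue measure on $[0,\infty)$ with its part on $[a,2a]$ replaced by this rule. Taylor's formula for $e^{-tu}$ at $u=3a/2$ gives
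$$\Big|\mathcal L\Lambda_0(t)-\frac1t\Big|\le2a\,4^{-j}\,\frac{(at)^{2j}e^{-at}}{(2j)!}\le2a^{J+1}4^{-j}t^J=o(1)\,t^J$$
as $\ell\to\infty$. Choose $\zeta=o(1)$ so that $\Lambda=\Lambda_0+\zeta g(u)\,du$ has $\mathcal L\Lambda(1)=1$. For large $\ell$ this measure is nonnegative. Let $U$ have law $e^{-u}\Lambda(du)$. Then $\mathrm EX^{\alpha(1-t)}=\mathcal L\Lambda(t)$, so by (7) the law of $X$ belongs to $\mathcal F_0(\gamma,A,D)$. By construction, $\mathbf P(|U-\ell|<\Delta)=0$.

(i) Take $\ell=\alpha\ln b_n$. Since $\Lambda[0,\ell]\le3\ell$, the left side of (1) has expectation at most
$$3\ell\,e^{(p/\alpha-1)(\ell-\Delta)}\le3\ell\,b_n^{(p-\alpha)(1-c_0/\ln\ell)}.$$
If (1) has a solution within $(p-\alpha)c_0/(2\ln\ell)$ of $\alpha$, its left side is at least $c\,b_n^{(p-\alpha)(1-c_0/(2\ln\ell))}$. By Markov's inequality, this has probability at most $K\ell e^{-c\ell/\ln\ell}\to0$. The claim follows because $\ln\ell\le2\ln\ln n$ for large $n$.

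(ii) Take $\ell=\ln(n/h_n)$. The atom of $\Lambda$ at $\ell-\Delta$ has mass at least $a/j^2\ge1$. Together with (6), this gives
$$n\,\mathbf P(U=\ell-\Delta)\ge h_ne^\Delta,\qquad n\,\mathrm E\,UI(U>\ell)\le Kh_n\ell^2e^{-\Delta}=o(h_n).$$
So with probability tending to one, the $(h_n+1)$-th largest $U_i$ equals $\ell-\Delta$. Hill's estimator is then at most $(\alpha h_n)^{-1}\sum_iU_iI(U_i>\ell)$, which tends to $0$ in probability. ∎
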